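\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\Fix}{Fix}

\title{A direct proof of resolvent convergence\\ for jointly firmly nonexpansive families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sipo\c s has shown that in a complete CAT(0) space a jointly firmly nonexpansive (or merely jointly $(P_2)$) family of mappings carries a point, under a boundedness assumption, along a continuous curve to the nearest common fixed point. We obtain this theorem by making three substitutions in the inequality which defines such families. The argument needs no geodesics, no Cauchy--Schwarz inequality and no continuity of the mappings, and so it is valid in every complete metric space.
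\end{abstract}

\section{Introduction}

Jointly firmly nonexpansive families of mappings, together with the more general jointly $(P_2)$ families, were defined by Leu\c stean, Nicolae and Sipo\c s \cite{LeuNicSip18} as a common model for the resolvents of convex functions, of nonexpansive mappings and of maximally monotone operators. Sipo\c s \cite{Sip22} later proved that this model also accounts for the strong convergence of resolvents as their order grows. His result, \cite[Theorem 5.3]{Sip22}, which we regard as the main theorem of that paper, contains theorems of Halpern \cite{Hal67} and Bruck \cite{Bru74} in Hilbert spaces and of Jost \cite{Jos97} and Ba\v c\'ak and Reich \cite{BacRei14} in CAT(0) spaces.

The only proof known to us in this generality is the original one. It first establishes convergence along nondecreasing sequences of orders. It then shows that the terms of such a sequence are approximate fixed points, and that their limit is a fixed point because the mappings are nonexpansive, a fact which rests on the Cauchy--Schwarz inequality for CAT(0) spaces \cite{BerNik08}. In returning from sequences to the whole curve, it invokes the equality of the fixed point sets of the members of the family \cite[Corollary 3.11]{LeuNicSip18}. The continuity of the curve is the object of a further estimate.

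{\it Our aim is to show that it is enough to test the defining inequality at three points: the starting point, the limit, and an arbitrary common fixed point.}

Specifically, once the definitions have been recalled in Section~\ref{sec:prelim}, we prove the result in Section~\ref{sec:curve} as Theorem~\ref{main}. The first test gives both the continuity and the convergence of the whole curve, the second shows that the limit is fixed by every mapping, and the third identifies it. None of the auxiliary facts listed above is needed, and the curvature assumption disappears with them. In the same section we recover the sequential version, including its rate of metastability. Section~\ref{sec:other}, on which nothing else depends, briefly treats the two other theorems of \cite{Sip22}. No proof below relies on a cited result.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,d)$ is a metric space, $\N=\{0,1,2,\ldots\}$, and $\Fix(T)$ is the fixed point set of a mapping $T:X\to X$. The following notions were stated in \cite{LeuNicSip18,Sip22} for CAT(0) spaces, but they involve only the metric. (We have multiplied the original inequality by $\mu$.)

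\begin{definition}
Let $\lambda,\mu>0$. Two mappings $T,U:X\to X$ are {\em $(\lambda,\mu)$-mutually $(P_2)$} if for all $x,y\in X$,
\begin{equation}\label{P2}
d^2(Tx,Uy)+d^2(y,Uy)-d^2(y,Tx)\leq\frac\mu\lambda\left(d^2(x,Uy)-d^2(x,Tx)-d^2(Tx,Uy)\right).
\end{equation}
For $\Gamma\subseteq(0,\infty)$, a family $(T_\gamma)_{\gamma\in\Gamma}$ is {\em jointly $(P_2)$} if $T_\lambda$ and $T_\mu$ are $(\lambda,\mu)$-mutually $(P_2)$ whenever $\lambda,\mu\in\Gamma$. Likewise, a sequence $(T_n)$ is {\em jointly $(P_2)$ with respect to} $(\gamma_n)\subseteq(0,\infty)$ if $T_n$ and $T_m$ are $(\gamma_n,\gamma_m)$-mutually $(P_2)$ whenever $n,m\in\N$.
\end{definition}

When $X$ is a CAT(0) space, $(1-t)x+ty$ stands for the point at distance $t\,d(x,y)$ from $x$ on the geodesic from $x$ to $y$, and $(T_\gamma)_{\gamma>0}$ is called {\it jointly firmly nonexpansive} if
$$d(T_\lambda x,T_\mu y)\leq d((1-\alpha)x+\alpha T_\lambda x,(1-\beta)y+\beta T_\mu y)$$
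for all $x,y\in X$, $\lambda,\mu>0$ and $\alpha,\beta\in[0,1]$ with $(1-\alpha)\lambda=(1-\beta)\mu$. Every such family is jointly $(P_2)$ \cite[Proposition 3.9]{LeuNicSip18}. The convergence theorem assumes only the latter property, both here and in \cite{Sip22}.

\section{The convergence of the approximating curve}\label{sec:curve}

Like \cite{Sip22}, we follow the idea of Minty \cite{Min63} and Halpern \cite{Hal67} of deducing the Cauchy property from the monotonicity of the distance to the starting point. The inequality that we use for this purpose is not new. In Hilbert spaces it underlies a lemma of Crandall and Pazy \cite{CraPaz69}, and in the present setting it occurs as a claim inside the proof of \cite[Proposition 3.10]{LeuNicSip18}, where it serves to compare the resolvents of two given orders. Its advantage is that its right-hand side is a product: one factor yields continuity and the other yields convergence.

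\begin{lemma}\label{key}
If $T$ and $U$ are $(\lambda,\mu)$-mutually $(P_2)$, then for all $x\in X$,
$$d^2(Tx,Ux)\leq\frac{\mu-\lambda}{\mu+\lambda}\left(d^2(x,Ux)-d^2(x,Tx)\right).$$
\end{lemma}

\begin{proof}
Put $D:=d^2(Tx,Ux)$ and $R:=d^2(x,Ux)-d^2(x,Tx)$. For $y:=x$, \eqref{P2} reads $D+R\leq\frac\mu\lambda(R-D)$, that is, $(\mu+\lambda)D\leq(\mu-\lambda)R$.
\end{proof}

Taking $X$ to be CAT(0) and $\Gamma:=(0,\infty)$ in the next statement gives exactly \cite[Theorem 5.3]{Sip22}.

\begin{theorem}\label{main}
Let $X$ be a complete metric space, let $\Gamma\subseteq(0,\infty)$, and let $(T_\gamma)_{\gamma\in\Gamma}$ be a jointly $(P_2)$ family on $X$ with common fixed point set $F$. Let $x\in X$ and $b>0$, and suppose that $d(x,T_{\lambda_n}x)\leq b$ along some sequence $(\lambda_n)\subseteq\Gamma$ tending to infinity. Then $F\neq\emptyset$, the curve $\gamma\mapsto T_\gamma x$ is continuous, and as $\gamma\to\infty$ it converges to the unique point of $F$ nearest to $x$.
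\end{theorem}

\begin{proof}
Put $x_\gamma:=T_\gamma x$ and $r(\gamma):=d^2(x,x_\gamma)$. By Lemma~\ref{key}, for all $\lambda,\mu\in\Gamma$ with $\lambda<\mu$,
\begin{equation}\label{prod}
0\leq d^2(x_\lambda,x_\mu)\leq\frac{\mu-\lambda}{\mu+\lambda}\cdot\big(r(\mu)-r(\lambda)\big).
\end{equation}
Thus $r$ is nondecreasing. As $\lambda_n\to\infty$, it is bounded by $b^2$, and so it has a finite limit at infinity. Bounding the second factor in \eqref{prod} by $b^2$ shows that the curve is continuous. Bounding the first factor by $1$ shows that $d(x_\lambda,x_\mu)\to0$ as $\lambda,\mu\to\infty$, so the curve converges to some $p\in X$.

Next, fix $\mu\in\Gamma$ and take $T:=T_\lambda$, $U:=T_\mu$ and $y:=p$ in \eqref{P2}:
$$d^2(x_\lambda,T_\mu p)+d^2(p,T_\mu p)-d^2(p,x_\lambda)\leq\frac\mu\lambda\,d^2(x,T_\mu p).$$
Letting $\lambda\to\infty$ gives $2d^2(p,T_\mu p)\leq0$. Since $\mu$ was arbitrary, $p\in F$.

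Finally, let $q\in F$ and take $T:=U:=T_\lambda$ and $y:=q$ in \eqref{P2}. The left-hand side vanishes, so $d^2(x,x_\lambda)+d^2(x_\lambda,q)\leq d^2(x,q)$. Letting $\lambda\to\infty$ gives
$$d^2(x,p)+d^2(p,q)\leq d^2(x,q),$$
whence $d(x,p)<d(x,q)$ unless $q=p$.
\end{proof}

The last step is the same as in \cite{Sip22}. It is the second one that removes the need for geometry. In \cite{Sip22}, the inequality is tested at the moving point $y=x_\lambda$, after which one has to estimate $d(x_\lambda,T_\mu x_\lambda)$ and to pass to the limit inside $T_\mu$. When it is tested at $y=p$, the point $T_\mu p$ does not move, and the continuity of the metric is all that is used. Keeping the test point fixed while passing to the limit is in the spirit of Minty's monotonicity method \cite{Min63}; compare also Kohsaka's demiclosedness argument for a single mapping of a metric space \cite[Lemma 4.1]{Koh18}.

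The uniform continuity obtained in the course of the original proof is retained as well: by \eqref{prod}, we have $d(x_\lambda,x_\mu)\leq b\sqrt{|\mu-\lambda|/(2c)}$ whenever $\lambda,\mu\geq c>0$.

We also note that nonexpansiveness can really fail under the hypotheses of Theorem~\ref{main}. Let $X:=\{x,y,u,v\}$, with
$$d(x,y)=d(x,u)=d(y,v)=3,\qquad d(u,v)=4,\qquad d(x,v)=d(y,u)=5.$$
This is a metric, since $5\leq3+3$. Let $P$ send $x,u$ to $u$ and $y,v$ to $v$. Then $d^2(z,q)=d^2(z,Pz)+d^2(Pz,q)$ for all $z\in X$ and $q\in\{u,v\}$, so both sides of \eqref{P2} vanish identically when $T=U=P$. The constant family $T_\gamma:=P$ is therefore jointly $(P_2)$, although $d(Px,Py)>d(x,y)$.

The sequential result \cite[Theorem 5.2]{Sip22}, which was a step towards the convergence of the curve, now becomes a by-product. Its first part is a rate of metastability in the sense of Tao \cite{Tao08}, of the kind first obtained for Halpern's argument by Kohlenbach \cite{Koh11}, and it follows by the usual pigeonhole argument. For $g:\N\to\N$, we write $\wt g(n):=n+g(n)$ and denote by $\wt g^{(k)}$ the $k$-th iterate of $\wt g$.

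\begin{theorem}\label{seq}
Let $(T_n)$ be jointly $(P_2)$ with respect to a nondecreasing sequence $(\gamma_n)\subseteq(0,\infty)$, and let $x\in X$ and $b>0$ satisfy $d(x,T_nx)\leq b$ for all $n$. Then:
\begin{enumerate}[(a)]
\item given $\eps>0$ and $g:\N\to\N$, some $N\leq\wt g^{(\lceil b^2/\eps^2\rceil)}(0)$ satisfies $d(T_ix,T_jx)\leq\eps$ for all $i,j\in[N,N+g(N)]$;
\item if $X$ is complete and $\gamma_n\to\infty$, then $\bigcap_n\Fix(T_n)$ is nonempty and has a unique point nearest to $x$, which is the limit of $(T_nx)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{key}, $T_i=T_j$ whenever $\gamma_i=\gamma_j$. The family may thus be indexed by $\Gamma:=\{\gamma_n\mid n\in\N\}$, and (b) is a case of Theorem~\ref{main}.

For (a), put $r_n:=d^2(x,T_nx)\in[0,b^2]$. By the same lemma, $d^2(T_ix,T_jx)\leq r_j-r_i$ for $i\leq j$; in particular, $(r_n)$ is nondecreasing. Put $K:=\lceil b^2/\eps^2\rceil$ and $N_k:=\wt g^{(k)}(0)$. The $K$ differences $r_{N_{k+1}}-r_{N_k}$ with $k<K$ add up to at most $b^2\leq K\eps^2$, so one of them is at most $\eps^2$. The corresponding $N:=N_k\leq N_K$ is as required.
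\end{proof}

\section{Remarks on the uniform case and the resolvent identity}\label{sec:other}

Working directly with squared distances also shortens the proof of the rate of convergence in \cite[Theorem 4.3]{Sip22}. A mapping $T:X\to X$ with $T(C)\subseteq C$ is {\it uniformly $(P_2)$} on $C\subseteq X$ with modulus $\vp:(0,\infty)\to(0,\infty)$ if
\begin{equation}\label{unif}
2d^2(Tx,Ty)\leq d^2(x,Ty)+d^2(y,Tx)-d^2(x,Tx)-d^2(y,Ty)-2\vp(\eta)
\end{equation}
whenever $x,y\in C$ and $d(Tx,Ty)\geq\eta>0$. The telescoping below is the one behind the lemma of Kohlenbach and Powell \cite[Lemma 3.4]{KohPow20}, which \cite{Sip22} applies to the distances themselves by way of the Cauchy--Schwarz inequality.

\begin{theorem}
Let $C$ be the closed ball of centre $p\in X$ and radius $b>0$, let $(\gamma_n)\subseteq(0,\infty)$ and let $\vp:(0,\infty)\to(0,\infty)$. Suppose that each $T_n$ fixes $p$ and is uniformly $(P_2)$ on $C$ with modulus $\gamma_n\vp$. Let $x_0\in C$ and $x_{n+1}:=T_nx_n$. Then, for all $\eps>0$ and $n\in\N$,
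$$\sum_{k<n}\gamma_k\geq\frac{b^2}{2\vp(\eps)}\quad\Longrightarrow\quad d(x_n,p)\leq\eps.$$
\end{theorem}

\begin{proof}
Put $w_k:=d(x_k,p)$. Applying \eqref{unif} to $T_k$, with $x:=x_k$ and $y:=p$, we get
$$w_{k+1}^2\leq w_k^2-2\gamma_k\vp(\eta)\qquad\text{whenever }w_{k+1}\geq\eta>0.$$
Choosing $\eta:=w_{k+1}$ when this number is nonzero shows that $(w_k)$ is nonincreasing. If $w_n>\eps$, we may therefore take $\eta:=\eps$ for all $k<n$ and sum, obtaining $0<w_n^2\leq b^2-2\vp(\eps)\sum_{k<n}\gamma_k$.
\end{proof}

If $\theta:(0,\infty)\to\N$ satisfies $\sum_{k=0}^{\theta(s)}\gamma_k\geq s$ for all $s>0$, then the premise holds for every $n\geq\theta((b+1)^2/\vp(\eps))+1$, which is the rate given in \cite{Sip22}.

The remaining result, \cite[Theorem 3.3]{Sip22}, already has a proof of a few lines. The argument below is only a rephrasing of that proof in terms of graphs. We exclude the value $t=1$, since $T_0$ is not defined.

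\begin{theorem}
A family $(T_\gamma)_{\gamma>0}$ of self-mappings of a CAT(0) space $X$ is jointly firmly nonexpansive if and only if its members are nonexpansive and $T_{(1-t)\gamma}((1-t)x+tT_\gamma x)=T_\gamma x$ for all $\gamma>0$, $t\in[0,1)$ and $x\in X$.
\end{theorem}

\begin{proof}
For $\delta>0$, let $G_\delta$ be the set of all pairs $((1-t)x+tT_\gamma x,\,T_\gamma x)$ with $(1-t)\gamma=\delta$. It contains the graph of $T_\delta$ (take $t:=0$), and the identity says that each $G_\delta$ is equal to this graph. Joint firm nonexpansiveness, whose case $\alpha=\beta=1$ is trivial, says that each $G_\delta$ is a nonexpansive relation, i.e. that $d(u,u')\leq d(z,z')$ for all $(z,u),(z',u')\in G_\delta$. Since a nonexpansive relation is single-valued, $G_\delta$ is nonexpansive exactly when it equals the graph of $T_\delta$ and $T_\delta$ is nonexpansive.
\end{proof}

Thus, among the theorems of \cite{Sip22}, only the last one above, whose statement mentions geodesics, requires more structure than a metric. For the convergence theorems, the role of curvature is to ensure that the concrete resolvents exist and satisfy the defining inequalities.

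\end{document}
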